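# The Hidden Schedule of Stab-SGD: Critical Step-Sizes and a Non-Gaussian Limit Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Stab-SGD replaces the learning-rate schedule of stochastic gradient descent by the stability ratio of the current gradient. We ask which schedule it ends up following. On smooth strongly convex problems with non-degenerate noise, we prove that its step-sizes sum almost surely like $\bar c/t$, with $\bar c=(1+O(\mu/\beta))/(2\mu)$. Here $\beta$ is the smoothness constant and $\mu$ is the smallest curvature at the optimum. Without being given $\mu$, the algorithm thus settles at the threshold where the classical central limit theorem breaks down. We identify the limit law that holds instead, which is never Gaussian. It follows that the known $\beta\sigma^2/(\mu^2t)$ guarantee is tight on every instance, and that averaging the iterates does not improve it. We also determine the schedule on quadratics with power-law spectra, and prove that the $t^{-1/3}$ convex rate is tight.

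---

Let $\mathcal L:\mathbb R^d\to\mathbb R$ be a $\beta$-smooth loss, accessed through unbiased gradient estimates $G_{t+1}$, and write $\mathbb E_t$ for the expectation given the past $\mathcal F_t$. The Stab-SGD algorithm of Robin, Bakong and Scaman [2025] is

$$\theta_{t+1}=\theta_t-\eta_tG_{t+1},\qquad \eta_t=\frac1\beta\,\mathrm{Stab}(G_{t+1}\mid\mathcal F_t)=\frac1\beta\,\frac{\|\nabla\mathcal L(\theta_t)\|^2}{\mathbb E_t\|G_{t+1}\|^2}.$$

Time does not appear in this rule, yet every run produces a sequence of step-sizes that decays to zero. For prescribed steps $c/t$, the constant $c$ decides whether SGD converges at rate $1/t$ or polynomially slower. This raises the question studied here: **which constant does the stability ratio select, and what loss results from that choice?**

**Related works.** With noise variance $\sigma^2$, Robin et al. [2025] bound the last-iterate excess loss by $O(\beta\sigma^2/(\mu^2t))$ under strong convexity, and by $O(t^{-1/3})$ under convexity. The same step-size appears as the idealized rule "vSGD-g" of Schaul et al. [2013], who study convergence on a quadratic model and observe a $1/t$ decay in simulations. To our knowledge, no limit law and no matching lower bound is known for this rule.

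The closest precedents concern greedy step-sizes. Wu et al. [2018] show numerically that they decay too early on noisy quadratics, and attribute the damage to directions of low curvature. Collins-Woodfin et al. [2024] prove, in a deterministic high-dimensional limit of noiseless least squares with two distinct eigenvalues, that idealized line search settles on a step proportional to the smaller eigenvalue. Our setting has additive noise, fixed dimension and non-quadratic losses, and the rescaled step-size remains random in the limit.

Our proofs borrow the diffusion approximation of normalized iterates [Kushner and Yin, 2003], the logarithmic time change of Lamperti [1962], and the projection on the sphere used by Khasminskii [1967] to compute Lyapunov exponents.

**Contributions.** Sec. 1 explains the mechanism and Sec. 2 defines the limiting process. Sec. 3 states the limit law (Theorem 1), the schedule (Theorem 2), the resulting loss (Theorem 3), and their counterparts without strong convexity (Theorem 4). All proofs are in Appendix A.

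## 1 Critical schedule: the flattest direction sets the step-size

Let $H$ be the Hessian at the optimum, with eigenvalues $\lambda_i\in[\mu,\beta]$ and $\mu=\min_i\lambda_i$. Let $\Sigma$ be the noise covariance there, written in an eigenbasis of $H$. Throughout, we set

$$\sigma^2=\operatorname{tr}\Sigma,\qquad \kappa=\frac\beta\mu,\qquad a=\frac{\operatorname{tr}(H\Sigma)}{2\beta\sigma^2}\le\frac12,\qquad K=\Big(2+\frac{8\|\Sigma\|_{\rm op}}{\sigma^2}\Big)^2\le100 .$$

For steps $c/t$ with $c>1/(2\mu)$, the error $\sqrt t(\theta_t-\theta^\star)$ is asymptotically a centered Gaussian, with variance $c^2\Sigma_{ii}/(2c\lambda_i-1)$ in direction $i$ [Fabian, 1968]. This variance diverges at the critical value $c=1/(2\mu)$.

The following heuristic suggests the answer. Near the optimum, Stab-SGD has $\eta_t\approx\|\nabla\mathcal L(\theta_t)\|^2/(\beta\sigma^2)$. If its steps were close to a deterministic $c/t$, consistency would require

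$$\beta\sigma^2=\sum_i\lambda_i\Sigma_{ii}\,\frac{c\lambda_i}{2c\lambda_i-1}.$$

Directions with $c\lambda_i\gg1$ supply at most about half of the left side. On an ill-conditioned problem, the remainder must come from a nearly vanishing denominator, which forces $c\approx1/(2\mu)$. This is not a proof, since $t\eta_t$ never converges to a constant. Theorem 2 shows that the conclusion nevertheless holds.

### 1.1 Cost of the critical schedule on a benchmark

Problem QSC of Robin et al. [2025] has $d=250$, eigenvalues $1,\frac12,\dots,\frac1{250}$, $\beta=1$, and isotropic Gaussian noise. Its critical constant is $125$, and Theorems 2 and 3 give

$$122.9\le\lim_t\,t\,\mathbb E\eta_t\le125.3,\qquad 14900\,\sigma^2\le\lim_t\,t\,\mathbb E[\mathcal L(\theta_t)-\mathcal L^\star]\le15700\,\sigma^2 .$$

The previous upper bound on the second limit was $31250\,\sigma^2$. For comparison, the prescribed schedule $250/t$, only twice as large, has a limiting mean loss of at most $125\,\sigma^2/t$ by the Gaussian formula above.

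## 2 Limit diffusion: Stab-SGD in logarithmic time

**Intuition.** Near the optimum, $t\eta_t$ is a quadratic function of $\sqrt t(\theta_t-\theta^\star)$. The Ornstein–Uhlenbeck limit of SGD therefore becomes a nonlinear diffusion, whose noise vanishes at the origin.

**Definition 1 (Limit diffusion).** Let $c(y)=\|Hy\|^2/(\beta\sigma^2)$, and let $B$ be a standard Brownian motion. The limit diffusion on $\mathbb R^d\setminus\{0\}$ is

$$\mathrm dY_\tau=\Big(\tfrac12Y_\tau-c(Y_\tau)HY_\tau\Big)\mathrm d\tau+c(Y_\tau)\,\Sigma^{1/2}\mathrm dB_\tau .\tag{1}$$

It has a unique invariant law $\nu$ (Lemma A.3). We write $Y\sim\nu$ and $\bar c=\mathbb E\,c(Y)$.

Table 1 summarizes the results in terms of the cumulative step-size $S_t=\sum_{j<t}\eta_j$.

*Table 1: Schedule and loss of Stab-SGD for large $t$.*

| Setting | Schedule followed | Expected excess loss |
|---|---|---|
| Strongly convex, each instance | $S_t\sim\frac{1+O(1/\kappa)}{2\mu}\log t$ a.s. | $\Theta\big(\beta\sigma^2/(\mu^2t)\big)$ |
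| Quadratic, power law of exponent $r$ | $\mathbb ES_t\asymp t^{1/(r+2)}$ | $\Theta\big(t^{-r/(r+2)}\big)$ |
| Convex, worst case at distance $D$ | | $\Theta\big((\beta\sigma^2D^4/t)^{1/3}\big)$ |

## 3 Convergence analysis

The proofs rest on a scale invariance. With $g(y)=\|Hy\|^2$ and $N=\Sigma/(\beta\sigma^2)$, the generator of (1) is

$$\mathcal Af=\tfrac12\,y\cdot\nabla f+c\,\mathcal Gf,\qquad\text{where}\quad \mathcal Gf=-Hy\cdot\nabla f+\tfrac12\,g\operatorname{tr}(N\nabla^2f).$$

Call a smooth function $\Phi$ on $\mathbb R^d\setminus\{0\}$ *logarithmic* if $\Phi(sy)=\Phi(y)+2\log s$ for all $s>0$. For such a function, stationarity gives

$$\mathbb E\big[c(Y)\,\mathcal G\Phi(Y)\big]=-1.\tag{2}$$

Any pointwise bound on $\mathcal G\Phi$ therefore bounds $\bar c$. The lower bound is the delicate one, because noise can cancel the flattest coordinate and let the step-size collapse. We obtain it from the logarithms of two quadratic forms, weighted so that the dissipation of one pays for the Itô correction of the other.

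### 3.1 Statements under strong convexity

**Assumption 1 (Stab-SGD with non-degenerate noise).** The dimension is $d\ge2$, the point $\theta_0$ is deterministic, and:

- $\mathcal L$ is $\beta$-smooth, strongly convex, and twice differentiable at its minimizer $\theta^\star$, with Hessian $H$.
- The conditional covariance of $G_{t+1}$ is $\Sigma(\theta_t)$, where $\Sigma(\cdot)$ is continuous at $\theta^\star$ and $\Sigma=\Sigma(\theta^\star)$ is positive definite.
- $\operatorname{tr}\Sigma(\theta)\le k\,(1+\|\nabla\mathcal L(\theta)\|^2)$ for some constant $k$ (affine variance).
- $\mathbb E_t\|G_{t+1}\|^4\le k\,(\mathbb E_t\|G_{t+1}\|^2)^2$ (bounded kurtosis).
- $\mathbb P(\theta_t=\theta^\star)=0$ for all $t$.

The last condition holds if $\theta_0\ne\theta^\star$ and the noise has conditional densities. The matrices $H$ and $\Sigma$ need not commute.

**Theorem 1 (Limit law).** *Under Assumption 1,*

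$$\sqrt t\,(\theta_t-\theta^\star)\Rightarrow Y,\qquad t\eta_t\Rightarrow c(Y),\qquad t\,(\mathcal L(\theta_t)-\mathcal L^\star)\Rightarrow\tfrac12Y^\top HY,$$

*and the means converge as well. The law $\nu$ is not Gaussian, and $c(Y)$ is not constant.*

*If $H=\mu I$ and $\Sigma=\sigma^2I/d$, then $\nu$ is rotation invariant and $c(Y)$ has the law of $\kappa d/(\mu\chi^2)$, where $\chi^2$ is a chi-square variable with $(2\kappa-1)d+4$ degrees of freedom.*

In the isotropic case the limit thus has polynomial tails, even when the gradient noise is bounded.

**Theorem 2 (Critical schedule).** *Under Assumption 1, $S_t/\log t\to\bar c$ almost surely, and*

$$\frac1{1+K/\kappa}\;\le\;2\mu\bar c\;\le\;\frac1{1-1/(2\kappa)} .$$

*Moreover, the error aligns with the flattest directions. With $\mathrm{Ray}(y)=y^\top Hy/\|y\|^2$,*

$$\mu\le\lim_{t\to\infty}\frac{\mathbb E[\eta_t\,\mathrm{Ray}(\theta_t-\theta^\star)]}{\mathbb E[\eta_t]}\le\mu\Big(1+\frac{3K}{\kappa}\Big).$$

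To leading order in $1/\kappa$, the schedule depends neither on the noise nor on the hyperparameter $\beta$. A single run recovers $\mu$ as the limit of $\log t/(2S_t)$, up to a relative error $O(1/\kappa)$.

**Theorem 3 (Loss on every instance).** *Under Assumption 1,*

$$\frac{1-a}{(1+K/\kappa)^2}\cdot\frac{\beta\sigma^2}{4\mu^2}\;\le\;\lim_{t\to\infty}t\,\mathbb E[\mathcal L(\theta_t)-\mathcal L^\star]\;\le\;\frac1{1-1/(2\kappa)}\cdot\frac{\beta\sigma^2}{4\mu^2}.$$

*There is also a universal constant $c_0>0$ such that the average $\bar\theta_t=\frac1t\sum_{j<t}\theta_j$ satisfies*

$$\liminf_{t\to\infty}\,t\,\mathbb E[\mathcal L(\bar\theta_t)-\mathcal L^\star]\ge c_0\,\frac{\beta\sigma^2}{\mu^2}.$$

The two bounds on the last iterate are always within a universal factor, and their ratio tends to $1$ as $a\to0$, since $a\ge1/(2\kappa)$. They hold however little noise or initial error the flattest direction carries.

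The prescribed schedule $1/(\mu t)$ has a limiting constant of at most $\sigma^2/(2\mu)$, which is better by a factor of order $\kappa$. Polyak–Ruppert averaging has the constant $\frac12\operatorname{tr}(H^{-1}\Sigma)$ [Polyak and Juditsky, 1992], which can be better by a factor of order $\kappa^2$.

### 3.2 Statements without strong convexity

**Assumption 2 (Noisy quadratic).** The loss is $\mathcal L(\theta)=\frac12\sum_i\lambda_i\theta_i^2$, over finitely or countably many coordinates, with $\lambda_i\in(0,\beta]$. The start $\theta_0$ is deterministic with $\mathcal L(\theta_0)<\infty$. The noise has a fixed conditional covariance $\Sigma$ of trace $\sigma^2\in(0,\infty)$.

We measure the initial loss and the noise below curvature $\lambda$ by

$$e(\lambda)=\tfrac12\sum_{\lambda_i\le\lambda}\lambda_i\theta_{0,i}^2,\qquad w(\lambda)=\sum_{\lambda_i\le\lambda}\lambda_i\Sigma_{ii}.$$

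**Theorem 4 (Weakly convex rates).** *Under Assumption 2, the following hold.*

*(i) Suppose that $e(\lambda)\asymp\lambda^r$ and $w(\lambda)=o(\lambda^r)$ as $\lambda\to0$, for some $r>0$. Then*

$$\mathbb ES_t\asymp t^{1/(r+2)},\qquad \mathbb E\mathcal L(\theta_t)\asymp t^{-r/(r+2)}.$$

*(ii) Let $\|\theta_0\|=D$ and $T\ge4096\,\sigma^2/(\beta D)^2$. If all $\lambda_i$ equal $\frac14\big(\beta\sigma^2/(D^2T)\big)^{1/3}$, then*

$$\mathbb E\mathcal L(\theta_T)\ge\frac1{256}\Big(\frac{\beta\sigma^2D^4}{T}\Big)^{1/3}.$$

The condition on $w$ is automatic for $r\le1$. At $r=1$, the cumulative step-size is that of the schedule $t^{-2/3}$ of Bach and Moulines [2011]. Part (ii) matches the noise term of Robin et al. [2025, Theorem 1] in all four parameters.

**Conclusion.** The stability ratio tunes SGD to the critical schedule of the flattest direction. This explains how Stab-SGD reaches the rate $1/t$ without knowing $\mu$, and why its worst-case constant is also its constant on each instance. Our results use exact stability ratios, and Theorems 1 to 3 give no burn-in time. Estimated ratios and finite-time versions remain open.

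## References

F. Bach and E. Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *NeurIPS*, 2011.

E. Collins-Woodfin, I. Seroussi, B. García Malaxechebarría, A. W. Mackenzie, E. Paquette, and C. Paquette. The high line: Exact risk and learning rate curves of stochastic adaptive learning rate algorithms. arXiv:2405.19585, 2024.

S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

V. Fabian. On asymptotic normality in stochastic approximation. *Ann. Math. Statist.*, 39, 1968.

R. Z. Khasminskii. Necessary and sufficient conditions for the asymptotic stability of linear stochastic systems. *Theory Probab. Appl.*, 12, 1967.

H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

J. Lamperti. Semi-stable stochastic processes. *Trans. Amer. Math. Soc.*, 104, 1962.

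S. P. Meyn and R. L. Tweedie. Stability of Markovian processes III: Foster–Lyapunov criteria for continuous-time processes. *Adv. Appl. Probab.*, 25, 1993.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30, 1992.

D. A. R. Robin, K. Bakong, and K. Scaman. Stab-SGD: Noise-adaptivity in smooth optimization with stability ratios. *NeurIPS*, 2025.

T. Schaul, S. Zhang, and Y. LeCun. No more pesky learning rates. *ICML*, 2013.

Y. Wu, M. Ren, R. Liao, and R. Grosse. Understanding short-horizon bias in stochastic meta-optimization. *ICLR*, 2018.

## A Appendix

We translate so that $\theta^\star=0$ and $\mathcal L^\star=0$, and write $\ell_t=\mathcal L(\theta_t)$ and $U(y)=y^\top Hy$. The positive constants $C$ and $b$ may depend on the instance and change from line to line. Smoothness gives the sufficient decrease inequality [Robin et al., 2025, Lemma A.1]

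$$\mathbb E_t\ell_{t+1}\le\ell_t-\tfrac12\eta_t\|\nabla\mathcal L(\theta_t)\|^2.\tag{3}$$

### A.1 Limit law

Under Assumption 1, we have $\ell_t\asymp\|\theta_t\|^2\asymp\|\nabla\mathcal L(\theta_t)\|^2$ and $\eta_t\asymp\min(1,\ell_t)$. As $\theta_t\to0$,

$$\nabla\mathcal L(\theta_t)=H\theta_t+o(\|\theta_t\|),\qquad \ell_t\sim\tfrac12U(\theta_t),\qquad\eta_t\sim c(\theta_t).\tag{4}$$

Let $\delta_t=\theta_{t+1}-\theta_t$ and $\rho_t=\|\delta_t\|/\|\theta_t\|$. Since $\mathbb E_t\|\delta_t\|^2=\eta_t\|\nabla\mathcal L(\theta_t)\|^2/\beta$, the kurtosis bound gives

$$\mathbb E_t\rho_t^q\le C\eta_t^{q/2}\qquad\text{for }0<q\le4.\tag{5}$$

**Lemma A.1 (Moments).** *There is $p\in(1,3/2]$ with $\mathbb E\ell_t^p=O(t^{-p})$. Almost surely, $\theta_t\to0$ and $\sum_t\rho_t^3<\infty$.*

*Proof.* Let $x=\ell_{t+1}/\ell_t-1\ge-1$. By (3), $\mathbb E_tx\le-b\eta_t$. By smoothness $|x|\le C(\rho_t+\rho_t^2)$, so (5) gives $\mathbb E_tx^2\le C\eta_t$.

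For $p\in[1,2]$, we have $(1+x)^p\le1+px+(p-1)x^2$. For $p$ close enough to $1$, it follows that

$$\mathbb E_t\ell_{t+1}^p\le\ell_t^p-b\,\ell_t^p\min(1,\ell_t)\le(1-b\varepsilon)\ell_t^p+b\varepsilon^{1+p}\qquad\text{for all }\varepsilon\in(0,1].$$

For large $t$, take $\varepsilon=2/(bt)$. Then $\mathbb E\ell_{t+1}^p\le(1-2/t)\mathbb E\ell_t^p+Ct^{-1-p}$, and the first claim follows by induction since $p<2$.

Thus $\sum_t\mathbb E\ell_t^p<\infty$. The other claims follow, using $\mathbb E\rho_t^3\le C\,\mathbb E\eta_t^{3/2}\le C\,\mathbb E\ell_t^p$. □

**Lemma A.2 (No collapse).** *For every $\varepsilon>0$, $\limsup_t\mathbb P(t\|\theta_t\|^2\le\varepsilon)\le C\varepsilon$.*

*Proof.* Let $f(y)=\|y\|^{-2}$. For $C$ large enough,

$$f(\theta_{t+1})\mathbf 1_{\rho_t\le1/2}\le f(\theta_t)+\nabla f(\theta_t)\cdot\delta_t+Cf(\theta_t)\rho_t^2 .$$

When $\rho_t\le1/2$, this is Taylor's formula. Otherwise, the right side is at least $f(\theta_t)(1-\rho_t)^2\ge0$. The conditional mean of the right side is at most $f(\theta_t)(1+C\eta_t)\le f(\theta_t)+C$.

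Iterating from time $n$ and applying Markov's inequality given $\mathcal F_n$,

$$\mathbb P(t\|\theta_t\|^2\le\varepsilon)\le\mathbb P\Big(\sup_{j\ge n}\rho_j>\tfrac12\Big)+\mathbb E\min\Big(1,\ \varepsilon\,\frac{f(\theta_n)+Ct}{t}\Big).$$

Let $t\to\infty$, then $n\to\infty$, and use $\rho_j\to0$ almost surely. □

**Lemma A.3 (Ergodicity).** *The diffusion (1) neither explodes nor hits $0$. It has a unique invariant law $\nu$, to which its transition kernel $P_\tau(y,\cdot)$ converges in total variation, uniformly on compact subsets of $\mathbb R^d\setminus\{0\}$. This law has a density, and $\mathbb E[\|Y\|^4+\|Y\|^{-q}]<\infty$ for all $q>0$. Identity (2) holds for every logarithmic $\Phi$, and*

$$\mathbb E\,U(Y)=2(1-a)\beta\sigma^2\,\mathbb E\,c(Y)^2.\tag{6}$$

*Proof.* Direct computation gives

$$\mathcal AU=U-2(1-a)\beta\sigma^2c^2,\qquad \mathcal A\|y\|^{-q}\le-\tfrac q2\|y\|^{-q}+C\|y\|^{2-q}.$$

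For $q\ge2$, the function $W=U+\|y\|^{-q}$ therefore satisfies $\mathcal AW\le C-b(\|y\|^4+\|y\|^{-q})$, and in particular $\mathcal AW\le C-bW$. Since $W$ tends to infinity at $0$ and at infinity, the process reaches neither.

The coefficients are smooth and elliptic on the connected set $\mathbb R^d\setminus\{0\}$. The transition densities are thus positive and continuous, so compact sets are petite for every skeleton chain. Under this condition and the drift inequality, Meyn and Tweedie [1993, Theorem 6.1] give a unique invariant law with

$$\|P_\tau(y,\cdot)-\nu\|_{TV}\le C(1+W(y))e^{-b\tau}.$$

The law $\nu=\nu P_1$ has a density. Its moment bounds follow from the drift inequality, Dynkin's formula and Fatou's lemma.

For (2), apply Itô's formula to $\Phi$ along the stationary process. We have $\mathcal A\Phi=1+c\,\mathcal G\Phi$ with $\mathcal G\Phi$ bounded. The variable $\Phi(Y)$ is integrable, and so is the rate $O(\|Y\|^2)$ of the quadratic variation.

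For (6), use $\mathbb E\mathcal Af(Y)=0$ with $f=U\chi(\cdot/M)$, where $\chi$ is a smooth compactly supported function equal to $1$ near $0$. Then let $M\to\infty$ under the domination $|\mathcal Af|\le C(1+\|y\|^4)$. □

**Proof of Theorem 1.** *Diffusion approximation.* Let $X^n(u)=\sqrt n\,\theta_{\lfloor nu\rfloor}$. By (4) and (5), uniformly over bounded values of $x=\sqrt n\,\theta_t$,

$$n\,\mathbb E_t[\sqrt n\,\delta_t]=-c(x)Hx+o(1),\qquad n\operatorname{Cov}_t(\sqrt n\,\delta_t)=c(x)^2\Sigma+o(1),\qquad n\,\mathbb E_t\|\sqrt n\,\delta_t\|^4=O(1/n).$$

These three local conditions imply weak convergence of the paths, provided the initial laws converge and the limiting equation is well posed [Ethier and Kurtz, 1986, Theorem 7.4.1]. Here that equation is

$$\mathrm dX=-c(X)HX\,\mathrm du+c(X)\Sigma^{1/2}\mathrm dB.\tag{7}$$

Its coefficients are locally Lipschitz. It does not explode, because $Y_\tau=e^{\tau/2}X(e^\tau)$ solves (1).

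*Identification of the limit.* By Lemmas A.1 and A.2, the laws of $\sqrt t\,\theta_t$ are tight on $\mathbb R^d\setminus\{0\}$. Let $\nu'$ be a limit along a sequence $t_j$, and fix $\tau>0$. Along a further subsequence, the laws at times $\lfloor t_je^{-\tau}\rfloor$ converge to some $\nu_\tau$. The previous step gives $\nu'=\nu_\tau P_\tau$.

The family $(\nu_\tau)$ is tight on $\mathbb R^d\setminus\{0\}$, so letting $\tau\to\infty$ in Lemma A.3 gives $\nu'=\nu$. The other two limits follow from (4), and Lemma A.1 provides uniform integrability.

A Gaussian law with a density has $\mathbb E\|Y\|^{-d}=\infty$, so $\nu$ is not Gaussian. The level sets of $c$ have Lebesgue measure zero, so $c(Y)$ is not constant.

*Isotropic case.* Rotation invariance follows from uniqueness of $\nu$. By (7), the process $c(X)$ has drift $-(2\mu-\mu^2/\beta)c^2$ and quadratic variation rate $4\mu^2c^3/(\beta d)$. Hence $Z=\kappa d/(\mu\,c(X))$ satisfies

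$$\mathrm dZ=\big((2\kappa-1)d+4\big)\mathrm du+2\sqrt Z\,\mathrm dB'$$

for a scalar Brownian motion $B'$. This is a squared Bessel process, so $Z(u)/u$ converges in law to the stated chi-square variable. Finally, $c(Y_{\log u})=u\,c(X(u))$. □

### A.2 Critical schedule

**Lemma A.4 (Two logarithmic test functions).** *There are logarithmic functions $\Phi_-$ and $\Phi_+$ with*

$$\mathcal G\Phi_-\le-2\mu+\frac{\mu^2}\beta,\qquad \mathcal G\Phi_+\ge-2\mu-2(K-1)\frac{\mu^2}\beta .$$

*Proof.* Write $\|v\|_N^2=v^\top Nv$, and note that $\operatorname{tr}N=1/\beta$. For $f>0$,

$$\mathcal G\log f=\frac{\mathcal Gf}f-\frac g2\,\frac{\|\nabla f\|_N^2}{f^2}.\tag{8}$$

For $0\le z<\mu$, let $P=H^2(H-z)^{-1}$, $Q(y)=y^\top Py$ and $A=\operatorname{tr}(NP)$. Since $HP=zP+H^2$,

$$\mathcal GQ=-2zQ-(2-A)\,g.\tag{9}$$

The map $\lambda\mapsto\lambda^2/(\lambda-z)$ is convex on $[\mu,\beta]$, so $\|P\|_{\rm op}\le\max\big(\frac{\mu^2}{\mu-z},\frac{\beta^2}{\beta-z}\big)$.

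*First function.* Take $z=\mu-\mu^2/(2\beta)\le\beta/2$. Then $\|P\|_{\rm op}\le2\beta$ and $A\le2$. By (8) and (9), $\Phi_-=\log Q$ satisfies $\mathcal G\Phi_-\le-2z$.

*Second function.* Now take $z=\mu-\mu^2/\beta\le\beta/4$. Then $\|P\|_{\rm op}\le4\beta/3$ and $A\le4/3$. Choose $v\neq0$ with $Hv=\mu v$, and set

$$R=\frac Q{2-A},\qquad x=\frac{v\cdot y}{\|v\|_N},\qquad V=x^2+R .$$

Then $\mathcal GR=-2zR-g$ and $\mathcal Gx^2=-2\mu x^2+g$. The terms in $g$ cancel, so $\mathcal GV\ge-2\mu V$.

Let $m=\|\nabla R\|_N/\sqrt R$ and $s=2+m^2$. We have

$$m^2\le\frac{4\|P\|_{\rm op}\|N\|_{\rm op}}{2-A}\le\frac{8\|\Sigma\|_{\rm op}}{\sigma^2},$$

so $s^2\le K$. Put $u=|x|/\sqrt R$. Since $\|\nabla V\|_N\le2|x|+m\sqrt R$, formula (8) gives

$$\mathcal G\log R=-2z-\frac g{2R}\,s,\qquad \mathcal G\log V\ge-2\mu-\frac g{2R}\Big(\frac{2u+m}{1+u^2}\Big)^2.\tag{10}$$

The last fraction is a Rayleigh quotient of the matrix $\begin{pmatrix}m&1\\1&0\end{pmatrix}$, so it is at most $(m+\sqrt{m^2+4})/2$. Therefore

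$$\Big(\frac{2u+m}{1+u^2}\Big)^2\le\frac{s+\sqrt{s^2-4}}2\le s-\frac1s\le\Big(1-\frac1K\Big)s .$$

The function $\Phi_+=K\log V-(K-1)\log R$ is logarithmic. By (10), it satisfies $\mathcal G\Phi_+\ge-2K\mu+2(K-1)z$, which is the claimed bound. □

**Lemma A.5 (Pathwise schedule).** *Almost surely, $S_t/\log t\to\bar c$.*

*Proof.* The operator $\mathcal G$ preserves $0$-homogeneous functions. It thus defines an elliptic operator on the unit sphere, with no zeroth-order term. By the maximum principle, its kernel consists of the constants, and its range contains no nonzero constant. Its Fredholm index is zero, so every smooth function on the sphere equals $\mathcal Gh$ plus a constant, for some smooth $h$.

Applying this to $-\mathcal G\log\|y\|^2$ gives a logarithmic function $\Phi=\log\|y\|^2+h$ with $\mathcal G\Phi$ constant. By (2), $\mathcal G\Phi=-1/\bar c$.

The $j$-th derivatives of $\Phi$ are $O(\|y\|^{-j})$. Hence, when $\rho_t\le1/2$,

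$$\Phi(\theta_{t+1})-\Phi(\theta_t)=D_t+O(\rho_t^3),\qquad D_t=\nabla\Phi(\theta_t)\cdot\delta_t+\tfrac12\delta_t^\top\nabla^2\Phi(\theta_t)\delta_t .$$

By (4) and $\theta_t\to0$, we have $\mathbb E_tD_t=\eta_t(-1/\bar c+o(1))$. By (5), $\mathbb E_tD_t^2\le C\eta_t$. The strong law for square-integrable martingales then gives $\sum_{j<t}(D_j-\mathbb E_jD_j)=o(S_t)+O(1)$. Using $\sum_t\rho_t^3<\infty$, we obtain almost surely

$$\log\|\theta_t\|^2=-S_t/\bar c+o(S_t)+O(1).$$

The left side tends to $-\infty$, so $S_t\to\infty$ and $\eta_t=\exp(-(1/\bar c+o(1))S_t)$.

For $\gamma>0$, the increments of $e^{\gamma S_t}$ are equivalent to $\gamma\eta_te^{\gamma S_t}$. They tend to infinity if $\gamma>1/\bar c$, and to zero if $\gamma<1/\bar c$. Eventually, $e^{\gamma S_t}\ge t$ in the first case and $e^{\gamma S_t}\le t$ in the second, which proves the claim. □

**Proof of Theorem 2.** The almost sure limit is Lemma A.5. Inserting Lemma A.4 in (2) gives

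$$2\mu-\mu^2/\beta\;\le\;1/\bar c\;\le\;2\mu+2(K-1)\mu^2/\beta,\tag{11}$$

which implies the stated bounds on $2\mu\bar c$.

For the alignment, take $R$ and $z$ as in the construction of $\Phi_+$. Since $R\le2\beta\|y\|^2$, formula (8) gives

$$\mathcal G\log\|y\|^2\le-2\,\mathrm{Ray}(y)+\frac g{\beta\|y\|^2}\le-2\,\mathrm{Ray}(y)+\frac{2g}R .$$

By (10), $\mathcal G\log R\le-2z-g/R$. Applying (2) to $\frac13(\log\|y\|^2+2\log R)$ therefore yields

$$2\,\mathbb E[c(Y)\mathrm{Ray}(Y)]+4z\bar c\le3.$$

By (11), it follows that $\mathbb E[c(Y)\mathrm{Ray}(Y)]/\bar c\le\mu+3K\mu^2/\beta$. This ratio is the limit in the statement, by Theorem 1 and uniform integrability. The lower bound is $\mathrm{Ray}\ge\mu$. □

### A.3 Loss of the last and averaged iterates

**Proof of Theorem 3.** We abbreviate $c=c(Y)$, $g=g(Y)$ and $U=U(Y)$.

*Last iterate.* By Theorem 1, the limit equals $\frac12\mathbb EU$. By (6) and Jensen's inequality, it is at least $(1-a)\beta\sigma^2\bar c^2$. Since $\mu U\le g=\beta\sigma^2c$, it is at most $\beta\sigma^2\bar c/(2\mu)$. Theorem 2 then gives both bounds.

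*Size of $Y$.* Let $M=(\beta\sigma^2/\mu^3)^{1/2}$ and $\omega=\mu\bar c$. By (11), $\omega\in[1/200,1]$. From (6), $a\le1/2$ and $\mu U\le g$, we get

$$\beta\sigma^2\,\mathbb Ec^2\le\mathbb EU\le\beta\sigma^2\bar c/\mu,\qquad\text{hence}\qquad\mathbb Ec^2\le\mu^{-2}.$$

The inequalities $U\le\|Y\|\sqrt g$ and $U\le g/\mu$ give $U\le\mu^{-1/3}\|Y\|^{2/3}g^{2/3}$. By Hölder's inequality,

$$(\mathbb E\|Y\|)^2\ge\frac{\mu(\mathbb EU)^3}{\mathbb Eg^2}\ge\mu\beta\sigma^2(\mathbb Ec^2)^2\ge\omega^4M^2.$$

*Limit of the average.* Let $(Y_\tau)_{\tau\in\mathbb R}$ be the stationary solution of (1). Set $X(u)=u^{-1/2}Y_{\log u}$ and $I(u)=\int_0^uX$. By stationarity, $I(u)$ has the law of $\sqrt u\,I(1)$.

We have $\sqrt t\,\bar\theta_t=\int_0^1X^t(u)\,\mathrm du$. The proof of Theorem 1 gives $X^t\Rightarrow X$ on each interval $[\varepsilon,1]$, and Lemma A.1 gives $\mathbb E\|X^t(u)\|\le Cu^{-1/2}$. Hence $\sqrt t\,\bar\theta_t\Rightarrow I(1)$.

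*Lower bound.* Let $h\le1$ and $1\le u\le1+h$. By (7),

$$\mathbb E\|X(u)-X(1)\|\le h\sqrt{\beta\sigma^2}\,\mathbb Ec^{3/2}+\sigma\sqrt{h\,\mathbb Ec^2}\le2\sqrt h\,M.$$

Consequently,

$$3\,\mathbb E\|I(1)\|\ge\mathbb E\|I(1+h)-I(1)\|\ge h\,(\omega^2-2\sqrt h)\,M .$$

The choice $\sqrt h=\omega^2/4$ gives $\mathbb E\|I(1)\|\ge\omega^6M/96$. By Fatou's lemma,

$$\liminf_t\,t\,\mathbb E\mathcal L(\bar\theta_t)\ge\tfrac\mu2\,\mathbb E\|I(1)\|^2\ge c_0\,\beta\sigma^2/\mu^2.\qquad\square$$

### A.4 Rates without strong convexity

We now work under Assumption 2. Write $\Delta_t=\mathbb E\ell_t$ and $\mathcal L_\lambda(\theta)=\frac12\sum_{\lambda_i\le\lambda}\lambda_i\theta_i^2$, and let $s(\lambda)=\Delta_0w(\lambda)/(\beta\sigma^2)$. Since $\|\nabla\mathcal L(\theta_t)\|^2\ge\beta\sigma^2\eta_t$, summing (3) gives

$$\sum_{j\ge n}\mathbb E\eta_j^2\le\frac{2\Delta_n}{\beta\sigma^2}.\tag{12}$$

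**Lemma A.6 (Flat directions persist).** *For all $t$ and $\lambda$, $\mathbb E\mathcal L_\lambda(\theta_t)\le e(\lambda)+s(\lambda)$. If moreover $\lambda\,\mathbb ES_t\le1/8$ and $s(\lambda)\le e(\lambda)/64$, then $\Delta_t\ge e(\lambda)/32$.*

*Proof.* Let $\xi_{t+1}=G_{t+1}-H\theta_t$. Both $\theta_t$ and the sequence $v_t$ started from $v_0=0$ follow the recursion $v_{t+1}=(I-\eta_tH)v_t-\eta_t\xi_{t+1}$. Along this recursion, $\mathbb E\mathcal L_\lambda$ increases by at most $\frac12w(\lambda)\mathbb E\eta_t^2$ per step. By (12), this proves the first claim, and also $\mathbb E\mathcal L_\lambda(v_t)\le s(\lambda)$.

By Markov's inequality, with probability at least $1/2$ we have both $\lambda S_t\le1/2$ and $\mathcal L_\lambda(v_t)\le e(\lambda)/16$. On this event, $\prod_{j<t}(1-\eta_j\lambda_i)\ge1/2$ whenever $\lambda_i\le\lambda$. Since $\theta_t-v_t=\prod_{j<t}(I-\eta_jH)\,\theta_0$, we get $\mathcal L_\lambda(\theta_t-v_t)\ge e(\lambda)/4$. The triangle inequality for $\sqrt{\mathcal L_\lambda}$ then gives $\ell_t\ge e(\lambda)/16$ on this event. □

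**Proof of Theorem 4.** *(i), upper bounds.* By assumption, $e(\lambda)+s(\lambda)\le C\lambda^r$ for all $\lambda>0$. Since $\|\nabla\mathcal L\|^2\ge2\lambda(\mathcal L-\mathcal L_\lambda)$, Lemma A.6 gives

$$\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\ge\sup_{\lambda>0}2\lambda(\Delta_t-C\lambda^r)\ge b\,\Delta_t^{1+1/r}.$$

Apply (3) and Jensen's inequality to the convex increasing function $u\mapsto u^2/(u+\sigma^2)$, as in Robin et al. [2025, Lemma A.4]. Since $\Delta_t\le\Delta_0$, this yields $\Delta_t-\Delta_{t+1}\ge b\,\Delta_t^{2+2/r}$. Thus $\Delta_t^{-1-2/r}$ grows at least linearly, and $\Delta_t\le Ct^{-r/(r+2)}$.

By (12) and the Cauchy–Schwarz inequality, $\mathbb E[S_{2n}-S_n]\le C\sqrt{n\Delta_n}\le Cn^{1/(r+2)}$. Summing over dyadic $n$ gives $\mathbb ES_t\le Ct^{1/(r+2)}$.

*(i), lower bounds.* Fix $\lambda_\ast$ such that $e(\lambda)\ge b\lambda^r$ and $s(\lambda)\le e(\lambda)/64$ for all $\lambda\le\lambda_\ast$. Lemma A.6 gives

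$$\Delta_t\ge b\,\min\big(\lambda_\ast,\ 1/(8\,\mathbb ES_t)\big)^r.$$

Since $\Delta_t\to0$, it follows that $\Delta_t(\mathbb ES_t)^r\ge b$ for large $t$. Each of the two upper bounds now implies the lower bound on the other quantity.

*(ii).* Let $\lambda$ be the common eigenvalue, so that $e(\lambda)=\Delta_0=\lambda D^2/2$. The condition on $T$ means $\lambda\le\beta/64$, hence $s(\lambda)=\Delta_0\lambda/\beta\le e(\lambda)/64$. By (12) and the Cauchy–Schwarz inequality,

$$(\lambda\,\mathbb ES_T)^2\le\frac{\lambda^3D^2T}{\beta\sigma^2}=\frac1{64}.$$

Lemma A.6 gives $\Delta_T\ge\lambda D^2/64$, which is the claimed bound. □
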